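# CODA-R AS PLAIN SELF-PLAY: A ONE-LEMMA PROOF OF LAST-ITERATE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized self-play converges in two-player zero-sum games, and CoDA-R (Anonymous, 2027) keeps this guarantee while training against an arbitrarily changing pool of opponents. The known proof estimates the pool weights and the policy separately, joins the estimates at a Nash strategy supplied by the minimax theorem, and needs a further certificate to identify the limit. We give a simpler proof. A step of CoDA-R is a step of plain proximal self-play in a larger symmetric game, so a single projection describes it. One lemma about that projection shows that the step is well defined and yields both the energy inequality, with the original constants, and convergence of the whole sequence, for all pools and both share rules. The proof uses no certificate, no minimax theorem, and no Hartman–Stampacchia theorem. A short additional argument improves the known last-iterate rate from $O(K^{-1/4})$ to $O(K^{-1/2})$ and gives a game-dependent linear rate for arbitrary pools under both rules.

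## 1 INTRODUCTION

A policy for a two-player zero-sum game can be trained against itself or against a population. The first approach, suitably regularized, drives a single policy to equilibrium (Pérolat et al., 2021; Sokota et al., 2023). The second can use opponents from any source, but its solution is typically a mixture of policies (Lanctot et al., 2017). Anonymous (2027) combine the two in Coupled Dual-Adversarial Regularized self-play (CoDA-R). Their main result says that the exact algorithm obeys an energy inequality and that its iterates converge to a Nash strategy, whatever happens to the pool (their Theorems 5.3 and 5.6).

Their proof, the only one we know, regards the pool weights as a nonlinear function of the policy. Each of its steps is elementary, but the two updates have to be analyzed one at a time and then reconnected (§3.1).

We instead regard the weights as part of the strategy. The pair of policy and weights moves under a *linear, skew-symmetric* field, as the policy does in self-play with no pool. The theorem then follows from the fact that a strategy ties with itself, applied once to this pair and once to the average training opponent. Our contributions are the following.

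- **Reduction.** Each step of CoDA-R is one proximal self-play step in a lifted symmetric game (§4).
- **Proof.** One lemma (Lemma 4.1) gives the main result at full strength (Theorem 5.1). The entire argument is Appendix A.1, and it includes the existence of the iterates and of a Nash strategy.
- **Rates.** The same lemma gives sharper last-iterate rates (Theorem 5.3), including one under the default Rule B, which Anonymous (2027) leave open. The main proof does not depend on this part.

## 2 RELATED WORK AND PRELIMINARIES

### 2.1 Related Work

**Self-play with a pool.** The algorithm, the energy inequality, the convergence theorem, and the error model of §5.3 are all due to Anonymous (2027). We assume none of their results. Our last step, from a convergent subsequence to the whole sequence, is the same as theirs. It is the standard argument for Fejér monotone sequences (Bauschke & Combettes, 2011).

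**Primal–dual proximal methods.** Applying the proximal point method (Rockafellar, 1976a) jointly to primal and dual variables is the idea of the proximal method of multipliers (Rockafellar, 1976b). Briceño-Arias & Combettes (2011) build a general framework on writing the coupling as a skew operator in a product space. Our observation is that CoDA-R has this form, with the multiplier reset before every step. The contraction that solves a step is the one of Lions & Stampacchia (1967).

**Regret arguments and error bounds.** Learning dynamics have long been used to prove the minimax theorem (Brown & von Neumann, 1950; Freund & Schapire, 1999). Our test against the average opponent adapts an idea of Anagnostides et al. (2022, Theorem 3.1), who bound the sum of squared movements using the nonnegativity of the total regret. Deriving a linear rate from an error bound is also classical (Tseng, 1995; Leventhal, 2009; Wei et al., 2021). What §5.2 adds is an estimate that is uniform over all pools.

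### 2.2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\Delta_n$ for the probability simplex in $\mathbb R^n$. Strategies lie in $X=\Delta_M$, whose diameter is at most $\sqrt2$. The loss rate of $x$ against $y$ is $\frac12+x^\top Sy\in[0,1]$, where $S=-S^\top$. The exploitability $\mathrm{Expl}(x):=\max_{z\in X}x^\top Sz$ is continuous and takes values in $[0,\frac12]$. A strategy $x$ is *Nash* if $\mathrm{Expl}(x)=0$, that is, if

$$z^\top Sx\ \ge\ 0\qquad\forall z\in X. \tag{1}$$

The projection $\Pi_C$ onto a nonempty closed convex set $C$ is nonexpansive, and for $p\in C$,

$$p=\Pi_C(u)\iff (u-p)^\top(q-p)\le0\quad\forall q\in C. \tag{2}$$

Projection onto a product acts block by block. Projection onto a simplex is unchanged when the same constant is added to every coordinate.

## 3 CODA-R: TWO COUPLED PROJECTIONS

Fix $c,\eta>0$ and $x_0\in X$. Step $k$ receives a self-play share $\lambda_k\ge0$ and a finite pool $P_k=\{y_1,\dots,y_N\}\subset X$. The pool may be empty, and its size and members may depend on the past in any way. Weights lie in $\Delta_{N+1}$, whose last vertex $e_m$ represents pure self-play. Put

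$$\tilde\ell(x):=\big(\tfrac12+x^\top Sy_1,\ \dots,\ \tfrac12+x^\top Sy_N,\ \tfrac12\big).$$

The exact step determines the weights $w_k$, the training opponent $v_k$, and the new policy $x_{k+1}$ through the implicit system

$$w_k=\Pi_{\Delta_{N+1}}\big(e_m+c\,\tilde\ell(x_{k+1})\big),\qquad v_k=\lambda_kx_{k+1}+\sum_{i\le N}w_{k,i}\,y_i,\qquad x_{k+1}=\Pi_X\big(x_k-\tfrac1\eta Sv_k\big). \tag{3}$$

These are equations (4) and (6) of Anonymous (2027), who write $w(x_{k+1})$ and $v_{k+1}$ for our $w_k$ and $v_k$. The total pool weight is

$$a_k:=\sum_{i\le N}w_{k,i}=1-w_{k,N+1}\ \le\ \|w_k-e_m\|.$$

The share follows one of two rules:

$$\text{Rule A: }\lambda_k\equiv1;\qquad\qquad\text{Rule B: }\lambda_0=1,\quad\lambda_{k+1}=1-a_k.$$

We write $\Delta x_k:=x_{k+1}-x_k$ and define the energy spent in step $k$ as

$$\sigma_k:=\|\Delta x_k\|^2+\frac{2}{c\eta}\|w_k-e_m\|^2.$$

### 3.1 Why Separate Estimates Take More Steps

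The original analysis substitutes the first equation of (3) into the other two. It shows that the resulting nonlinear field is monotone and invokes the Hartman–Stampacchia theorem to solve the step (their Proposition A.1). An auxiliary quantity, the pool pressure, is then bounded from below through the dual projection and from above through the primal projection (their Lemmas 5.1 and 5.2).

The second bound is taken at a Nash strategy, which the minimax theorem must provide beforehand. The energy inequality obtained in this way shows that the steps become small, but does not identify the limit. That takes a third estimate, made at a best response (their Theorem 5.5(i)). Keeping the weights as a variable and leaving the test point free replaces all four statements by one.

## 4 LIFTING: MOVING THE POOL INTO THE STRATEGY

### 4.1 The Lifted Game

Consider a game in which each player chooses a policy together with a weighting of the pool. The two policies meet each other, and each policy also meets the pool as weighted by the other player. This game is again symmetric and zero-sum.

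To write it down, fix $k$, let $\gamma:=\sqrt{c\eta}$, and let $A:=[\,Sy_1\ \cdots\ Sy_N\ \ 0\,]$. Then $Ae_m=0$, and $\tilde\ell(x)$ differs from $A^\top x$ by $\frac12$ in every coordinate. The strategy set and the loss matrix are

$$C:=X\times\tfrac1\gamma\Delta_{N+1},\qquad J:=\frac1\eta\begin{pmatrix}\lambda_kS&\gamma A\\-\gamma A^\top&0\end{pmatrix}=-J^\top.$$

An ordinary strategy $z\in X$ enters the lifted game as $\hat z:=(z,\ e_m/\gamma)$, with no weight on the pool.

### 4.2 One Step Is One Projection

Let $p:=(x_{k+1},\ w_k/\gamma)$. Since $\gamma/\eta=c/\gamma$,

$$Jp=\big(\tfrac1\eta Sv_k,\ -\tfrac c\gamma A^\top x_{k+1}\big),\qquad\text{and hence}\qquad\hat z^\top Jp=\tfrac1\eta\,z^\top Sv_k. \tag{4}$$

The two projections in (3), with the dual one scaled by $1/\gamma$, are therefore the two blocks of

$$p=\Pi_C(\hat x_k-Jp). \tag{5}$$

This is proximal self-play in the lifted game, started from $\hat x_k$.

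**Lemma 4.1 (One step).** *For any $x_k\in X$, any pool, and any $\lambda_k\ge0$, the system (3) has a unique solution, and*

$$\|x_{k+1}-z\|^2+\sigma_k\ \le\ \|x_k-z\|^2+\tfrac2\eta\,z^\top Sv_k\qquad\forall z\in X. \tag{6}$$

The proof (Appendix A.1) applies (2) to (5) and uses $p^\top Jp=0$. It also shows what the fixed anchor $e_m$ is for. The points $\hat x_k$ and $\hat z$ have the same second block, so their distance is $\|x_k-z\|$ for every pool. The inequalities (6) can thus be chained even though $C$, $J$, and the dimension change with $k$.

## 5 THEORETICAL ANALYSIS

### 5.1 Energy Budget and Convergence

The following statement contains Theorems 5.3 and 5.6 of Anonymous (2027).

**Theorem 5.1 (Main theorem).** *Let the pools $P_k$ be arbitrary.*

*(i) For any $\lambda_k\ge0$ and any Nash strategy $x^*$,*

$$\|x_{k+1}-x^*\|^2+\|x_{k+1}-x_k\|^2+\frac{2}{c\eta}\|w_k-e_m\|^2\ \le\ \|x_k-x^*\|^2.$$

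*(ii) Under Rule A or B, $\sum_k\sigma_k\le2$, the sequence $x_k$ converges to a Nash strategy $\bar x$, and $\mathrm{Expl}(x_k)\to0$.*

The proof is in Appendix A.1. Part (i) is (6) at $z=x^*$. For (ii), we sum (6) with $z$ equal to the average training opponent. That strategy ties with itself, so the payoff terms cancel and the total spending is finite. Along a convergent subsequence, (6) then turns into the definition (1) of a Nash strategy.

### 5.2 Last-Iterate Rates

Other choices of $z$ in (6) give quantitative bounds. Let $r_k:=\sqrt2\,\eta\|\Delta x_k\|$.

**Lemma 5.2 (Movement controls pool weight).** *At every step,*

$$\lambda_k\mathrm{Expl}(x_{k+1})\le r_k+\tfrac12a_k\qquad\text{and}\qquad a_k(\lambda_k+a_k)\le c\,r_k.$$

The proof is in Appendix A.2. The first bound is the full-game certificate of Anonymous (2027). The second strengthens their estimate $a_k^2\le cr_k$ by testing at the weighted pool. The pool ties with itself, so its lead over the policy is also a lead over the training opponent, and this forces the policy to move.

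For a linear rate we use the theorem of Hoffman (1952): if $Q=\{x:Bx\le b\}$ is nonempty, there is $H>0$ such that $\mathrm{dist}(x,Q)\le H\|(Bx-b)^+\|_\infty$ for all $x$. The Nash set $X^*=\{x\in X:S^\top x\le0\}$ is such a polyhedron. Hence, for some $H>0$ depending only on $S$,

$$\mathrm{dist}(x,X^*)\le H\,\mathrm{Expl}(x)\qquad\forall x\in X. \tag{7}$$

**Theorem 5.3 (Rates).**

*(i) Under Rule A or B, with arbitrary pools and $K\ge1$,*

$$\min_{k<K}\lambda_k\mathrm{Expl}(x_{k+1})\le\frac{\sqrt{c\eta}/2+2\eta}{\sqrt K}.$$

*(ii) Under Rule A, if steps $K-n,\dots,K-1$ use the same pool, where $1\le n\le K$, then*

$$\mathrm{Expl}(x_K)\le2\eta\,n^{-1/2}+\min\Big\{c\eta\,n^{-1/2},\ \sqrt{c\eta/2}\;n^{-1/4}\Big\}.$$

*(iii) Let $L:=2(c+2)\eta$ and $\rho:=HL/\sqrt{1+H^2L^2}<1$. Under Rule A or B, with arbitrary pools and $K\ge0$,*

$$\|x_K-\bar x\|\le2\sqrt2\,\rho^{\lfloor K/2\rfloor},\qquad\mathrm{Expl}(x_{K+2})\le\sqrt2\,L\,\rho^{\lfloor K/2\rfloor}.$$

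The proof is in Appendix A.3. Part (i) and the second entry of the minimum in (ii) recover Theorem 5.7 of Anonymous (2027). The first entry improves its exponent. Part (iii) covers Rule B and pools that never stop changing, but its constant depends on the game, and $\rho$ may be close to 1.

### 5.3 Inexact Steps

In the error model of Anonymous (2027), the pool coordinates of $\tilde\ell(x_{k+1})$ in (3) are each replaced by an estimate with error at most $\varepsilon_k$. The quantities $v_k$, $a_k$, and $\sigma_k$ are formed from the resulting weights. The policy $x_{k+1}\in X$ need only satisfy, for some $\delta_k\ge0$,

$$(Sv_k+\eta\Delta x_k)^\top(z-x_{k+1})\ge-\delta_k\qquad\forall z\in X.$$

Their energy inequality and convergence result with errors follow from the same proof.

**Corollary 5.4 (Summable errors).** *For inexact steps, (6) and Theorem 5.1(i) hold with $\xi_k:=\frac2\eta(\delta_k+a_k\varepsilon_k)$ added on the right. Under Rule A or B, if $\sum_k\xi_k<\infty$, then $x_k$ converges to a Nash strategy.*

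The proof is in Appendix A.4.

## 6 CONCLUSION

Once the pool weights are counted as part of the strategy, a step of CoDA-R is ordinary proximal self-play. One projection inequality then bounds the total spending, identifies a limit point as Nash, and forces the whole sequence to converge. It also gives sharper last-iterate rates. Our analysis is Euclidean and in normal form. We have not revisited the other certificates of Anonymous (2027), their results on mixtures, or their neural implementation. We do not know whether a game-independent last-iterate rate holds when the pool keeps changing.

## A PROOFS

Appendix A.1 proves the main theorem from the rewriting (4)–(5). It uses only the projection facts of §2.2, the contraction principle, and the compactness of $X$. Appendices A.2–A.4 concern the additional results.

### A.1 Lemma 4.1 and Theorem 5.1

**Proof of Lemma 4.1.** By (2), a point $p\in C$ solves (5) if and only if

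$$(\hat x_k-p-Jp)^\top(q-p)\le0\qquad\forall q\in C. \tag{8}$$

*Unique solution.* Let $\tau:=1/(1+\|J\|^2)$. By (2) again, (8) says that $p$ is a fixed point of the map $p\mapsto\Pi_C\big(p+\tau(\hat x_k-p-Jp)\big)$. This map is a contraction of $C$, because $d^\top Jd=0$ gives, for every vector $d$,

$$\|(1-\tau)d-\tau Jd\|^2=(1-\tau)^2\|d\|^2+\tau^2\|Jd\|^2\le(1-\tau)\|d\|^2.$$

*Inequality.* Take $q=\hat z$ in (8). By $p^\top Jp=0$ and (4),

$$\|p-\hat z\|^2+\|p-\hat x_k\|^2-\|\hat x_k-\hat z\|^2=2(\hat x_k-p)^\top(\hat z-p)\le2\hat z^\top Jp=\tfrac2\eta z^\top Sv_k.$$

Written in blocks, the left side is $\|x_{k+1}-z\|^2+\sigma_k-\|x_k-z\|^2$. ■

**Proof of Theorem 5.1.** (i) Take $z=x^*$ in (6). The last term is at most 0, since $v_k$ is a nonnegative combination of strategies.

(ii) For $K\ge1$, the vector $V:=\sum_{k<K}v_k$ is nonnegative, and it is nonzero because $\lambda_0=1$. Sum (6) over $k<K$ with $z=V/\|V\|_1\in X$. Since $z^\top SV=0$,

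$$\sum_{k<K}\sigma_k\le\|x_0-z\|^2\le2.$$

Hence $\Delta x_k\to0$ and $a_k\to0$. Under either rule $\lambda_k\to1$, and so $\|v_k-x_{k+1}\|\le|1-\lambda_k|+a_k\to0$.

Choose a subsequence along which $x_k$ tends to some $\bar x\in X$. Along it, $x_{k+1}$ and $v_k$ also tend to $\bar x$, so the limit of (6) is $0\le z^\top S\bar x$ for every $z\in X$. Thus $\bar x$ is Nash. By (i), $\|x_k-\bar x\|$ is nonincreasing, so the whole sequence tends to $\bar x$, and $\mathrm{Expl}(x_k)\to0$ by continuity. ■

### A.2 Lemma 5.2: Movement Controls Pool Weight

Write $x:=x_{k+1}$ and $u:=\sum_{i\le N}w_{k,i}y_i$, and drop the index $k$ from $a,\lambda,r,v$, so that $v=\lambda x+u$. Expanding the squares in (6) and using $a\le\|w_k-e_m\|$ gives

$$v^\top Sz+\frac{a^2}{c}\ \le\ \eta\,\Delta x_k^\top(z-x)\ \le\ r\qquad\forall z\in X. \tag{9}$$

If $z$ maximizes $x^\top Sz$, then $v^\top Sz\ge\lambda\mathrm{Expl}(x)-\frac12a$, which proves the first bound.

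The second bound is trivial when $a=0$, so let $a>0$. At $z=x$, the first inequality of (9) reads $x^\top Su\ge a^2/c$. At $z=u/a\in X$, we therefore have

$$v^\top Sz=\frac\lambda a\,x^\top Su\ge\frac{\lambda a}{c},$$

using $u^\top Su=0$. Now (9) gives $\lambda a+a^2\le cr$. ■

### A.3 Theorem 5.3: Rates

**Proof of (i).** Some $k<K$ has $\sigma_k\le2/K$. For this $k$, we have $r_k\le2\eta/\sqrt K$ and $a_k\le\sqrt{c\eta/K}$. Apply the first bound of Lemma 5.2.

**Proof of (ii).** The steps in question share $C$ and $J$. Let $p$ and $p'$ solve two consecutive ones, $k$ and $k+1$. Test each instance of (8) at the other solution and add. The terms with $J$ cancel, leaving

$$\|p'-p\|^2\le(\hat x_{k+1}-\hat x_k)^\top(p'-p).$$

Hence $\|\Delta x_{k+1}\|\le\|p'-p\|\le\|\Delta x_k\|$. It follows that $n\|\Delta x_{K-1}\|^2\le\sum_k\sigma_k\le2$, so $r:=r_{K-1}\le2\eta/\sqrt n$. With $\lambda_{K-1}=1$, Lemma 5.2 gives $\mathrm{Expl}(x_K)\le r+\frac12\min\{cr,\sqrt{cr}\}$, and the claim follows.

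**Proof of (iii).** Let $k\ge1$ and $E:=\mathrm{Expl}(x_{k+1})\le\frac12$. Both rules satisfy $1-a_{k-1}\le\lambda_k\le1$, so $\lambda_k^2+a_{k-1}^2\ge\frac12$. By Lemma 5.2 at steps $k$ and $k-1$,

$$\tfrac12E\ \le\ \lambda_k^2E+a_{k-1}^2E\ \le\ r_k+\tfrac12\lambda_ka_k+\tfrac12a_{k-1}^2\ \le\ \big(1+\tfrac c2\big)r_k+\tfrac c2\,r_{k-1}.$$

Put $d_k:=\mathrm{dist}(x_k,X^*)$. Theorem 5.1(i), at the Nash strategy nearest to $x_k$, gives $\|\Delta x_k\|^2\le d_k^2-d_{k+1}^2$. Therefore

$$E^2\le2(c+2)^2(r_k^2+r_{k-1}^2)\le L^2(d_{k-1}^2-d_{k+1}^2). \tag{10}$$

By (7), $d_{k+1}\le HE$, so (10) yields $d_{k+1}\le\rho\,d_{k-1}$. Thus $d_K\le\sqrt2\,\rho^{\lfloor K/2\rfloor}$. Inequality (10) also gives $\mathrm{Expl}(x_{K+2})\le Ld_K$.

Finally, let $x^*$ be the Nash strategy nearest to $x_K$. By Theorem 5.1(i), all later iterates lie within $d_K$ of $x^*$, and so does $\bar x$. Hence $\|x_K-\bar x\|\le2d_K$. ■

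### A.4 Corollary 5.4: Inexact Steps

Consider the left side of (8) at $q=\hat z$. Its first block is at most $\delta_k/\eta$ by assumption. Its second block is

$$\frac1{c\eta}\big(e_m+c\,\tilde\ell(x_{k+1})-w_k\big)^\top(e_m-w_k).$$

With the estimate in place of $\tilde\ell(x_{k+1})$, this expression is at most 0 by (2). The replacement changes it by at most $a_k\varepsilon_k/\eta$, since only the pool coordinates are affected. The calculation in Appendix A.1 now gives (6), and hence Theorem 5.1(i), with the extra term $\xi_k$.

If $\sum_k\xi_k<\infty$, the proof of Theorem 5.1(ii) gives $\sum_k\sigma_k\le2+\sum_k\xi_k$ and a subsequence tending to a Nash strategy $\bar x$. For all $n\ge k$,

$$\|x_n-\bar x\|^2\le\|x_k-\bar x\|^2+\sum_{j\ge k}\xi_j.$$

The right side tends to 0 along the subsequence, so $x_n\to\bar x$. ■

## B COMPARISON WITH THE ORIGINAL PROOF

Table 1: What each proof of the main theorem uses. Numbers in the middle column refer to Anonymous (2027).

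| Task | Original proof | This paper |
|---|---|---|
| The step exists and is unique | Monotonicity of the nonlinear pool field and Hartman–Stampacchia (Proposition A.1) | One contraction estimate |
| A Nash strategy exists | Minimax theorem | Obtained as a by-product |
| Energy inequality | Pool pressure, a dual estimate, and a primal estimate (Lemmas 5.1 and 5.2) | One projection inequality, (6) |
| Total spending is finite | Sum at a Nash strategy (Corollary 5.4) | Sum at the average opponent |
| Limit points are Nash | Separate certificate (Theorem 5.5(i)) | Limit of (6) |
| The whole sequence converges | Fejér monotonicity | The same |
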